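# Minimax Exponents for Average Treatment Effects under Low-Rank Outcome-Independent Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li (2025) identifies the average treatment effect (ATE) with confounders missing not at random from two conditions. Missingness is independent of the outcome given treatment and confounders. The inverse probability of a complete record is the conditional mean of a positive function $\phi$ of the outcome. We determine how fast the ATE can be estimated in this low-rank model. We assume bounded variables, overlap, densities bounded away from zero and infinity, and an outcome density of known Hölder smoothness $s$ in the $p$ confounders and $t$ in the outcome. With $\alpha=p/s$ and $\beta=1/t$, the minimax error is $n^{-\gamma_1+o(1)}$, where

$$\gamma_1=\min\Big\{\frac1{4+\beta},\ \frac2{4+\alpha+2\beta},\ \frac1\alpha\Big\}.$$

If the $L^2$ norm of $\phi$ is also uniformly bounded, the exponent is

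$$\gamma_2=\min\Big\{\frac14,\ \frac2{6+\beta},\ \frac2{4+\alpha+\beta},\ \frac1\alpha\Big\}.$$

Positivity of $\phi$ therefore gives a polynomial rate however ill-posed the integral equation is, but no amount of smoothness gives a uniform rate faster than $n^{-1/4}$. The upper bounds need no completeness condition. The lower bounds persist under completeness in both directions and when at most one confounder is missing.

**Keywords:** Outcome-independent missingness; low-rank condition; ill-posed problem; minimax rate; information percolation

## 1 Introduction

When confounders are missing not at random, complete records misrepresent the confounder distribution. If missingness is independent of the outcome given treatment and confounders, those records still identify conditional treatment effects. Averaging the effects requires the missingness mechanism, which solves an integral equation (Yang et al., 2019). The solution is unique under a completeness condition that is hard to defend with one outcome and several confounders.

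Li (2025) replaces that condition with a low-rank assumption: the inverse probability of a complete record equals $\mathbb E[\phi_a(Y)\mid A=a,X]$ for a positive function $\phi_a$. That paper proposes the assumption as a way to regularize the equation, and states root-$n$ results under high-level conditions on nuisance estimators. It leaves honest inference near ill-posedness as an open direction.

We find the best uniform rate that the assumption permits when the outcome density is Hölder smooth and the variables and densities are bounded. Our upper and lower bounds agree up to a factor $n^{o(1)}$ for every smoothness and dimension. The results bear on three lines of work.

First, root-$n$ theory for functionals of integral equations requires a representer for the functional (Severini and Tripathi, 2012; Bennett et al., 2023; Shan et al., 2024). Graham and Rotnitzky (2026) study continuity and differentiability when both the primal and dual equations have solutions. The low-rank assumption supplies no such representer. Classical minimax results instead link the operator to a smoothness scale (Chen and Reiss, 2011; Breunig and Johannes, 2016). We assume no link, and the cost of learning the operator enters our exponents.

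Second, we improve the available upper bounds. With an $L^2$ bound on $\phi_a$, the low-rank assumption is a source condition of order one. Its square-root loss is familiar from regularization theory. The closest result we know is that of Bennett et al. (2023), who bound the $L^2$ error of the solution by the square root of a critical radius. For Hölder classes, that bound is polynomially slower than $n^{-1/4}$ at every finite smoothness. Our ATE estimator attains exponent $1/4$ whenever $\beta\le2$ and $\alpha+\beta\le4$, and the optimal exponent otherwise. Without the norm bound, positivity regularizes the problem, as it does in nonnegative least squares (Slawski and Hein, 2013).

Third, we construct lower bounds by hiding the sign of the ATE at the end of a chain that alternates between confounder cells and outcome cells. Individual links may be detectable while the product of their signs is not. We prove this with the information-percolation inequality of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). The chain resembles the hard instances for iterative linear solvers (Nemirovsky, 1992).

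Section 2 defines the models and Section 3 records the identifying equation. Section 4 gives the estimators, and Section 5 gives the lower bounds and their consequences for inference. Proofs are in the Supplementary material.

## 2 Setup

### 2.1 Notation

Fix $p\ge1$, $s,t>0$ and $B\ge10$, and define $\alpha,\beta,\gamma_1,\gamma_2$ as in the abstract. The relation $\lesssim$ hides constants depending on $(p,s,t,B)$. In the lower bounds, constants may also depend on a fixed integer $L$.

The Hölder-$s$ norm is the largest of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of these derivatives.

### 2.2 Framework and assumptions

Let $A\in\{0,1\}$ be the treatment, $X\in[0,1]^p$ the confounders, and $Y=Y(A)\in[0,1]$ the outcome. The vector $R\in\{0,1\}^p$ marks the observed coordinates $X_R$, and $R=1_p$ denotes a complete record. We observe $n$ independent copies of $(A,R,X_R,Y)$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

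Let $f_a(y\mid x)$ and $m_a(x)$ be the density and mean of $Y$ given $A=a$ and $X=x$. Put

$$w_a(x)=\frac1{P(R=1_p\mid A=a,X=x)},\qquad (K_av)(x)=\int v(y)f_a(y\mid x)\,dy .$$

**Assumption 1.** *(Unconfoundedness and outcome-independent missingness)* $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$ and $\{Y(0),Y(1)\}\perp\!\!\!\perp R\mid(A,X)$.

**Assumption 2.** *(Overlap)* The density of $X$ lies in $[1/B,B]$, and $P(A=a,R=1_p\mid X)\ge1/B$ for $a=0,1$.

**Assumption 3.** *(Low rank; Li, 2025, Assumption 6)* For $a=0,1$, some strictly positive $\phi_a\in L^2[0,1]$ satisfies $K_a\phi_a=w_a$.

**Assumption 4.** *(Smooth outcome density)* For $a=0,1$, $1/B\le f_a\le B$. Each $f_a(y\mid\cdot)$ has Hölder-$s$ norm at most $B$, and each $f_a(\cdot\mid x)$ has Hölder-$t$ norm at most $B$.

Let $\mathcal P_1$ be the set of laws satisfying Assumptions 1–4. Let $\mathcal P_2$ be the subset on which both $\phi_a$ can be chosen with $\|\phi_a\|_2\le B$. Neither model requires a smooth propensity score or confounder density. The minimax risk is

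$$\mathcal R_n(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P|\hat\tau-\tau|.$$

## 3 Identification

Let $q_a$ be the density of the measure $P(X\in dx,A=a,R=1_p)$. Assumption 1 gives

$$\tau=\mathbb E[(2A-1)Y]+\theta_0-\theta_1,\qquad \theta_a=\int m_{1-a}\,w_a\,q_a\,dx. \tag{1}$$

Fix $a$, drop it from the notation, and write $m=m_{1-a}$. Functions of $x$ carry the inner product of $L^2(q\,dx)$, and functions of $y$ carry that of $L^2(dy)$. The density $g$ of $P(Y\in dy,A=a)$ satisfies

$$g=K^*w=K^*K\phi,\qquad \theta=\langle m,w\rangle .$$

The first identity is equation (14) of Li (2025). If $g'=K^*K\phi'$, then

$$\|K\phi-K\phi'\|^2=\langle\phi-\phi',\,g-g'\rangle .$$

Thus $g$ and $K$ determine $w$ without completeness, and a norm bound on $\phi$ gives square-root stability. Positivity supplies such a bound, since $f\ge1/B$ and $w\le B$ imply

$$\|\phi\|_1\le B^2. \tag{2}$$

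## 4 Estimation

### 4.1 Building blocks

For the model $\mathcal P_j$, set $\delta=(\log^3n/n)^{\gamma_j}$. Partition $[0,1]^p$ into $J=\lceil\delta^{-1/s}\rceil^p$ equal cubes and $[0,1]$ into $M=\lceil\delta^{-1/t}\rceil$ equal intervals. Let $\mathcal U$ and $\mathcal V$ be the corresponding spaces of piecewise polynomials, of degree less than $s$ and $t$. Let $k_y\in\mathcal V$ satisfy $\langle k_y,v\rangle=v(y)$ for all $v\in\mathcal V$.

Put $T=\lceil8\log n\rceil$, and split the sample into $3T+5$ folds of size $n_0\asymp n/\log n$. Write $\mathbb P_{n_0}$ for a fold average and $S=\mathbb I\{A=a,R=1_p\}$. Each of the following objects uses its own fold, and subscripts denote copies computed on further folds.

- $\hat g=\mathbb P_{n_0}[\mathbb I\{A=a\}k_Y]$.
- $\hat Gu=\mathbb P_{n_0}[S\,u(X)k_Y]$ for $u\in\mathcal U$.
- $\hat Fv$, for $v\in\mathcal V$, is the least-squares fit of $v(Y)$ on $\mathcal U$ among records with $S=1$.
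- $\hat m$ is the least-squares fit of $Y$ on $\mathcal U$ among complete records in arm $1-a$.
- $\hat\mu(u)=\mathbb P_{n_0}[S\,u(X)\hat m(X)]$.

Here $\hat F$ estimates $K$ and $\hat G$ estimates $K^*$. Multiplying independent estimates avoids a diagonal bias, as in higher-order influence functions (Robins et al., 2008) and spectral methods for unbalanced matrices (Cai et al., 2021).

### 4.2 Two estimators

Let $C_0,C_1$ be sufficiently large constants depending on $(p,s,t,B)$.

**Model $\mathcal P_1$.** Let $\Phi=\{v\in\mathcal V:\|v\|_1\le C_0\}$. Choose $\hat\phi\in\Phi$ measurably such that

$$\langle\hat G\hat F\hat\phi-\hat g,\ v-\hat\phi\rangle\ge0\quad\text{for all }v\in\Phi, \tag{3}$$

and set $\hat w=\hat F_1\hat\phi$. A solution exists by Brouwer's theorem, applied to the projection of $v-\hat G\hat Fv+\hat g$ onto $\Phi$.

**Model $\mathcal P_2$.** Let $\lambda=C_1\delta^2$. We invert a matrix once, on the side with fewer cells, and remove its error with fresh folds. If $M\le J$, start from $v_0=0$ and set

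$$v_{l+1}=v_l+(\hat G\hat F+\lambda)^{-1}\{\hat g_l-\hat G_l\hat F_lv_l-\lambda v_l\},\qquad \hat w=\hat F_Tv_T. \tag{4}$$

If $M>J$, start from $u_0=0$ and set

$$u_{l+1}=u_l+(\hat F\hat G+\lambda)^{-1}\{\hat F_l(\hat g_l-\hat G_lu_l)-\lambda u_l\},\qquad \hat w=u_T. \tag{5}$$

In either model, substitute $\hat\theta_a=\hat\mu(\hat w)$ and the sample mean of $(2A-1)Y$ into (1). Truncate the result to $[-1,1]$ and call it $\hat\tau$. Set $\hat\tau=0$ if a required inverse does not exist.

**Theorem 1.** *For $j=1,2$ and all large $n$, the estimator for $\mathcal P_j$ satisfies*

$$\sup_{P\in\mathcal P_j}\mathbb E_P|\hat\tau-\tau|\lesssim(\log^3n/n)^{\gamma_j}.$$

The proof occupies Sections S.1–S.3.

## 5 Lower bounds and inference

### 5.1 A simple scenario

Let $Y$ be binary and suppose only $X_1$ can be missing. Take a nonzero smooth function $u(x_1)$ with $\int u=0$ and Hölder-$s$ norm at most one. For small $\delta>0$, set

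$$q_0=q_1=\tfrac14,\quad m_0=\tfrac12+\tfrac\delta2u,\quad m_1=\tfrac12+\tfrac14u,\quad w_0=2\pm\delta u,\quad w_1=2 .$$

The low-rank condition holds with $\phi_0(y)=2\pm(2y-1)$ and $\phi_1=2$.

The sign affects the observed law only through incomplete controls. They have total probability $1/4$ and uniformly distributed observed confounders. Their outcome is independent of those confounders and has mean $\{1\pm\delta^2\int u^2\}/2$. The two observed laws therefore have Kullback–Leibler divergence $O(\delta^4)$, whereas

$$\tau=\pm\frac{\delta(1-2\delta)}{16}\int u^2 .$$

Le Cam's two-point argument, with $\delta$ a small multiple of $n^{-1/4}$, gives a lower bound of order $n^{-1/4}$.

### 5.2 The general lower bound

Let $\mathcal P_j^\circ\subset\mathcal P_j$ contain the laws under which $X_2,\dots,X_p$ are always observed and both $K_a$ and $K_a^*$ are injective for $a=0,1$. These laws satisfy all of Assumptions 1–7 of Li (2025).

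**Theorem 2.** *For $j=1,2$ and every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_j^\circ}P\big(|\hat\tau-\tau|>n^{-\gamma_j-\varepsilon}\big)\ge\tfrac12 .$$

*Moreover, $\mathcal R_n(\mathcal P_2^\circ)\gtrsim n^{-1/4}$ for all $s,t$. Together with Theorem 1, both $\mathcal R_n(\mathcal P_j)$ and $\mathcal R_n(\mathcal P_j^\circ)$ equal $n^{-\gamma_j+o(1)}$.*

The proof is in Section S.4. The terms of $\gamma_2$ correspond, in order, to four obstacles:

1. The outcome may carry only a weak signal about a direction that modifies the treatment effect.
2. That signal may be spread over outcome cells with unknown signs.
3. The signal may pass through a long chain of cells with unknown signs.
4. The confounder distribution within an arm may be rough.

The fourth obstacle occurs without missing data, and we claim no novelty for it. In $\mathcal P_1$, the function $\phi$ can also concentrate on a short outcome interval, which reduces the effective sample size.

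**Corollary 1.** *(Binary outcome) Define $\mathcal P_1$ with the uniform law on $\{0,1\}$ as the reference measure for $Y$, omitting smoothness in $y$. Its minimax risk is $n^{-\min\{1/4,\,s/p\}+o(1)}$.*

**Table 1:** Minimax exponents for Lipschitz outcome laws ($s=t=1$).

| Model | $p\le3$ | $p=4$ | $p=5$ | $p\ge6$ |
|---|---|---|---|---|
| $\mathcal P_1$ | $1/5$ | $1/5$ | $2/11$ | $1/p$ |
| $\mathcal P_2$ | $1/4$ | $2/9$ | $1/5$ | $1/p$ |
| Binary outcome | $1/4$ | $1/4$ | $1/5$ | $1/p$ |

### 5.3 Honest confidence intervals

**Corollary 2.** *Fix a coverage level in $(1/2,1)$. The infimum length of fixed-length confidence intervals valid uniformly over $\mathcal P_j$, or over $\mathcal P_j^\circ$, is $n^{-\gamma_j+o(1)}$.*

Both corollaries are proved in Section S.5.

**Remark 1.** The variance $V$ in Theorems 6 and 7 of Li (2025) is at most $1+B/2$ on $\mathcal P_1$. By Theorem 2, a Wald interval with this variance has worst-case coverage at most $1/2+o(1)$ on $\mathcal P_2^\circ$, whatever its center. This conclusion concerns uniform validity. It does not exclude root-$n$ convergence at individual laws.

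## 6 Conclusion

Under our boundedness and smoothness conditions, the low-rank assumption yields a uniform polynomial rate with no quantitative restriction on ill-posedness. The optimal exponent is $\gamma_1$, or $\gamma_2$ under an $L^2$ bound, and it never exceeds $1/4$. Uniform root-$n$ inference therefore needs further restrictions. We have not determined the $n^{o(1)}$ factors or treated unknown smoothness.

## S Supplementary material

### S.1 Preliminaries for Theorem 1

Put $n_*=n_0/\log n$ and $N=n_0\delta^2$. Since $n_*\delta^{1/\gamma_j}\asymp\log n$, we have $J/n_*\to0$ in both models, and

$$\sqrt{M/n_*}+M\sqrt J/n_*\lesssim\delta^2\qquad(j=1), \tag{S1}$$

$$\sqrt{JM}/n_*=o(\delta^2),\qquad 1/N+M/N^2\lesssim\delta^2\qquad(j=2). \tag{S2}$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le b$. Suppose $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$. Then

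$$P\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+2bx/3)\}.$$

All dimensions and union bounds below are polynomial in $n$. Hence $\|\sum Z_i\|\lesssim\sqrt{v\log n}+b\log n$ with high probability, meaning outside an event of total probability $O(1/n)$. Such an event adds $O(1/n)$ to the risk because $\hat\tau$ is bounded.

Choose orthonormal bases of $\mathcal U$ and $\mathcal V$ whose elements are each supported in one cell. Their supremum norms are $O(\sqrt J)$ and $O(\sqrt M)$. Apply Bernstein's inequality with $b,v\lesssim J/n_0$. With high probability, every regression fold has a Gram matrix $\hat\Gamma$, in the basis for its arm, with eigenvalues in $[1/2,2]$.

**From now on we condition on $(A_i,R_i,X_i)$ in the regression folds and assume this event.** Outcomes in those folds remain independent, with densities $f_{A_i}(\cdot\mid X_i)$.

Let $\Pi_{\mathcal U},\Pi_{\mathcal V}$ be the orthogonal projections, and define

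$$\bar K=\Pi_{\mathcal U}K|_{\mathcal V},\quad \bar\phi=\Pi_{\mathcal V}\phi,\quad \bar w=\Pi_{\mathcal U}w,\quad \bar g=\Pi_{\mathcal V}g,\quad F=\mathbb E\hat F,\quad \bar m=\mathbb E\hat m .$$

The conditional means $F_l=\mathbb E\hat F_l$ may differ between folds. Every statement about $F$ applies to each of them.

**Lemma S1.**

*(a) For $v\in\mathcal V$, $\|Fv-Kv\|_\infty+\|\bar Kv-Kv\|_\infty\lesssim\delta\|v\|_1$. Also $\|\bar m-m\|_\infty\lesssim\delta$ and $\|\hat m\|_\infty\lesssim1$.*

*(b) $\|w-K\bar\phi\|_\infty+\|\bar w-\bar K\bar\phi\|\lesssim\delta$, and $\|\bar g-\bar K^*\bar w\|\lesssim\delta^2$.*

*(c) $\mathbb E\hat g=\bar g$, $\mathbb E\hat G=\bar K^*$ and $\mathbb E\hat\mu(u)=\langle u,\bar m\rangle$. For unit vectors $u\in\mathcal U$ and $v\in\mathcal V$, the variances of $\langle v,\hat g\rangle$, $\langle v,\hat Gu\rangle$, $\langle u,\hat Fv\rangle$ and $\hat\mu(u)$ are $O(1/n_0)$.*

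*Proof.* Write $\hat Fv=n_0^{-1}\sum_iS_iv(Y_i)h_i$. The coefficients of $h_i\in\mathcal U$ are $\hat\Gamma^{-1}$ times the basis evaluated at $X_i$. Since $\hat\Gamma$ is block diagonal, $h_i$ is supported in the cube containing $X_i$, and

$$\|h_i\|_\infty\lesssim J,\qquad n_0^{-1}\sum_iS_i\langle u,h_i\rangle^2\le2\|u\|^2. \tag{S3}$$

Each cube contains $O(n_0/J)$ of the fitted records. Least-squares fitting is therefore bounded in supremum norm, as are both projections.

(a) The function $Kv$ has Hölder-$s$ norm at most $B\|v\|_1$. By Taylor's theorem it is uniformly within $O(\delta\|v\|_1)$ of $\mathcal U$. Fitting and projection both reproduce $\mathcal U$, which proves the first claim. The same argument applies to $m$.

(b) We have $K(\phi-\bar\phi)(x)=\langle\phi,(I-\Pi_{\mathcal V})f(\cdot\mid x)\rangle=O(\delta\|\phi\|_1)$. Now use (2) and project onto $\mathcal U$. For $v\in\mathcal V$,

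$$|\langle v,\bar g-\bar K^*\bar w\rangle|=|\langle Kv-\bar Kv,\ w-\bar w\rangle|\lesssim\delta^2\|v\|,$$

because $w=K\phi$ is also within $O(\delta)$ of $\mathcal U$.

(c) The means follow from the definitions. The variance bounds follow from $\mathbb E[v(Y)^2\mid A,R,X]\le B\|v\|^2$ and (S3). For $\hat\mu$, first condition on the bounded function $\hat m$. Then apply (S3) in the other arm, using $q_0\asymp q_1$. ∎

Part (c) gives

$$\mathbb E\|\hat Fv\|^2\lesssim\|Fv\|^2+J\|v\|^2/n_0. \tag{S4}$$

For $\hat w$ independent of $\hat\mu$, parts (a) and (c) give

$$\mathbb E\{\hat\mu(\hat w)-\theta\}^2\lesssim\delta^2+\mathbb E\langle\bar m,\hat w-w\rangle^2+\mathbb E\|\hat w\|^2/n_0. \tag{S5}$$

By (1), it suffices to show that the right side of (S5) is $O(\delta^2)$, conditionally on events of high probability.

### S.2 Proof of Theorem 1 for $\mathcal P_1$

The projection $\Pi_{\mathcal V}$ is bounded on $L^1$, so (2) gives $\bar\phi\in\Phi$ for large $C_0$. We first show that, with high probability,

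$$\sup_{v,v'\in\Phi}\Big\{|\langle v',(\hat G\hat F-\bar K^*F)v\rangle|+|\langle v',\hat g-\bar g\rangle|\Big\}\lesssim\delta^2. \tag{S6}$$

Multiply the basis elements of $\mathcal V$ by $\sqrt M$. The resulting functions have supremum norm $O(M)$, squared $L^2$ norm $M$, and $L^1$ norm $O(1)$. Every element of $\Phi$ is a combination of them whose coefficients have bounded absolute sum. We may therefore take $v,v'$ among these functions.

With $\hat u=\hat Fv$,

$$\langle v',(\hat G\hat F-\bar K^*F)v\rangle=\langle\bar Kv',(\hat F-F)v\rangle+\langle v',(\hat G-\bar K^*)\hat u\rangle .$$

Since $|\langle\bar Kv',h_i\rangle|\lesssim1$, Bernstein's inequality bounds the first term by $O(\sqrt{M/n_*})$. It gives the same bound for $\langle v',\hat g-\bar g\rangle$.

With high probability, each product of a cube and an outcome interval contains $O\{n_0/(JM)+\log n\}$ fitted records, and each outcome interval contains $O(n_0/M)$. Thus (S3) gives

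$$\|\hat u\|_\infty\lesssim1+JM/n_*,\qquad\|\hat u\|_1\lesssim1,\qquad\|\hat u\|^2\lesssim1+JM/n_* .$$

Conditionally on $\hat u$, Bernstein's inequality bounds the second term by a constant times

$$\sqrt{M\|\hat u\|^2/n_*}+M\|\hat u\|_\infty/n_* .$$

All these bounds are $O(\delta^2)$ by (S1), which proves (S6).

Now take $v=\bar\phi$ in (3), and put $D=K(\hat\phi-\bar\phi)$. By (S6),

$$\langle F\hat\phi-w,\ D\rangle=\langle\bar K^*F\hat\phi-\bar g,\ \hat\phi-\bar\phi\rangle\le C\delta^2 .$$

Lemma S1 gives $\|F\hat\phi-w-D\|\lesssim\delta$. Hence $\|D\|^2\lesssim\delta\|D\|+\delta^2$, so $\|D\|\lesssim\delta$. It follows that $\|F_1\hat\phi-w\|\lesssim\delta$.

Finally, $\|\hat\phi\|^2\lesssim M\|\hat\phi\|_1^2\lesssim M$. Conditionally on $\hat\phi$, Lemma S1(c) and (S4) bound (S5) by $O(\delta^2+M/n_0+JM/n_0^2)=O(\delta^2)$. ∎

### S.3 Proof of Theorem 1 for $\mathcal P_2$

Choose $C_1$ so that $\|F-\bar K\|\le\sqrt\lambda/100$ for every regression fold. Lemma S1(a) permits this.

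If $M\le J$, define

$$\Lambda=\bar K^*\bar K+\lambda,\qquad\hat\Lambda=\hat G\hat F+\lambda,\qquad\Lambda_l=\bar K^*F_l+\lambda .$$

If $M>J$, reverse the order in each product. These operators act on a space of dimension $r\asymp\min(J,M)$. In both cases,

$$\|\Lambda^{-1/2}(\Lambda_l-\Lambda)\Lambda^{-1/2}\|\le\|F_l-\bar K\|/\sqrt\lambda\le1/100. \tag{S7}$$

**Lemma S2.** *For large $n$, with high probability, $\|\Lambda^{-1/2}(\hat\Lambda-\Lambda)\Lambda^{-1/2}\|\le1/20$.*

*Proof.* Put $\kappa=\sqrt{JM}/n_*$, so that $r/n_*\lesssim\kappa=o(\delta^2)$. Write $|U|$ for the largest column norm of a matrix $U$.

Let $E$ be $\hat F-F$ or $\hat G-\bar K^*$. It is a centered average of independent matrices, each having $O(1)$ nonzero entries of size $O(\sqrt{JM})$ before centering. For fixed matrices $U,V$ of rank at most $\rho$, Lemma S1(c) bounds the matrix variance of $UEV^\top$ by $C\rho\|U\|^2\|V\|^2/n_0$. Therefore, with high probability,

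$$\|UEV^\top\|\lesssim\|U\|\,\|V\|\sqrt{\rho/n_*}+|U|\,|V|\,\kappa. \tag{S8}$$

Write $\hat\Lambda-\lambda=(W_1+E_1)(W_2+E_2)$, where $W_1,W_2$ are the means of the two factors. The matrices $\Lambda^{-1/2}W_1$ and $W_2\Lambda^{-1/2}$ have norm at most two and rank at most $r$. After multiplication by $\Lambda^{-1/2}$ on both sides, the deterministic error is at most $1/100$, as in (S7). By (S8), each term linear in $E_1$ or $E_2$ is $O(\sqrt\kappa/\delta)=o(1)$.

The matrix $E_1$ has $r$ rows. Applying (S8) to it and to each of its columns gives

$$\|E_1\|\lesssim\sqrt{\max(J,M)/n_*}+\kappa,\qquad|E_1|\lesssim\sqrt\kappa .$$

Condition on $E_1$ and apply (S8) to the independent matrix $E_2$, which has $r$ columns:

$$\|E_1E_2\|\lesssim\|E_1\|\sqrt{r/n_*}+|E_1|\kappa\lesssim\kappa .$$

The quadratic term therefore contributes $O(\kappa/\lambda)=o(1)$. ∎

**Lemma S3.** *Let $e_{l+1}=Q_le_l+b_l+\xi_l$ in $\mathbb R^r$. Suppose $e_0,Q_l,b_l$ are deterministic, with $\|Q_l\|\le1/2$ and $\|b_l\|\le b$. Suppose the $\xi_l$ are martingale differences with conditional covariance at most $(\rho_0+\rho_1\|e_l\|^2)I$, where $r\rho_1\le1/4$. Then, for every unit vector $z$,*

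$$\mathbb E\|e_T\|^2\lesssim(3/4)^T\|e_0\|^2+b^2+r\rho_0,\qquad \mathbb E\langle z,e_T\rangle^2\lesssim(3/4)^T\|e_0\|^2+b^2+\rho_0 .$$

*Proof.* The inequality $\mathbb E\|e_{l+1}\|^2\le\frac34\mathbb E\|e_l\|^2+2b^2+r\rho_0$ gives the first bound at every step. The mean of $\langle z,e_T\rangle$ is at most $2^{-T}\|e_0\|+2b$ in absolute value. Its variance is at most

$$\sum_{l<T}4^{-(T-1-l)}\big(\rho_0+\rho_1\mathbb E\|e_l\|^2\big).$$

Insert the first bound and use $r\rho_1\le1/4$. ∎

Condition on a matrix $\hat\Lambda$ satisfying Lemma S2, and put

$$H=\Lambda^{1/2}\hat\Lambda^{-1}\Lambda^{1/2},\qquad Q_l=I-H\Lambda^{-1/2}\Lambda_l\Lambda^{-1/2}.$$

Then $\|H\|\le2$, and (S7) gives $\|Q_l\|\le1/2$. In both cases below $\|e_0\|\lesssim1/\delta$, so our choice of $T$ gives $(3/4)^T\|e_0\|^2\lesssim\delta^2$.

**Case $M\le J$.** Let $e_l=\Lambda^{1/2}(v_l-\bar\phi)$. Recursion (4) has the form in Lemma S3, with

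$$b_l=H\Lambda^{-1/2}\{(\bar g-\bar K^*\bar w)+\bar K^*(\bar w-F_l\bar\phi)-\lambda\bar\phi\}.$$

Lemma S1 and $\|\bar\phi\|\le B$ give $\|b_l\|\lesssim\delta$. They also give

$$\|v_l\|\lesssim1+\|e_l\|/\delta,\qquad\|F_lv_l\|\lesssim1+\|e_l\| .$$

For a unit vector $z$, the vector $v=\Lambda^{-1/2}H^*z$ satisfies $\|v\|\lesssim1/\delta$ and $\|\bar Kv\|\lesssim1$. Work conditionally on the past, and decompose the variance by conditioning on $\hat F_l$. Lemma S1(c), (S4) and $J\le n_0$ yield

$$\operatorname{Var}\langle z,\xi_l\rangle\lesssim\frac{\|v\|^2(1+\mathbb E\|\hat F_lv_l\|^2)+\|\bar Kv\|^2\|v_l\|^2}{n_0}\lesssim\frac1N+\Big(\frac1N+\frac J{N^2}\Big)\|e_l\|^2 .$$

By (S2), Lemma S3 applies with $\rho_0\lesssim\delta^2$ and $r\rho_0+r\rho_1\lesssim M/N+JM/N^2\to0$. In particular, $\mathbb E\|v_T\|^2\lesssim\delta^{-2}$. Now write

$$\langle\bar m,\hat w-w\rangle=\langle\bar m,(\hat F_T-F_T)v_T\rangle+\langle\Lambda^{-1/2}F_T^*\bar m,e_T\rangle+\langle\bar m,F_T\bar\phi-w\rangle .$$

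The first term has mean square $O(1/N)$. The second has mean square $O(\delta^2)$ by Lemma S3, since $\|\Lambda^{-1/2}F_T^*\|\le2$. The third is $O(\delta)$. Finally, (S4) gives $\mathbb E\|\hat w\|^2/n_0\lesssim(1+J/N)/n_0\lesssim1/N$. Thus (S5) is $O(\delta^2)$.

**Case $M>J$.** Let $e_l=\delta^{-1}\Lambda^{1/2}(u_l-\bar w)$. Recursion (5) has the form in Lemma S3, with

$$b_l=\delta^{-1}H\Lambda^{-1/2}\{F_l(\bar g-\bar K^*\bar w)-\lambda\bar w\}.$$

We have $\|\Lambda^{-1/2}F_l\|\le2$. We also have $\|\Lambda^{-1/2}\bar w\|\lesssim1$, because $\bar w=\bar K\bar\phi+O(\delta)$. Hence $\|b_l\|\lesssim\delta$.

Given the past, the residual $\hat d=\hat g_l-\hat G_lu_l$ has mean of norm $O\{\delta(1+\|e_l\|)\}$ and covariance at most $Cn_0^{-1}(1+\|e_l\|^2)I$. For a unit vector $z$, the vector $u=\delta^{-1}\Lambda^{-1/2}H^*z$ satisfies $\|u\|\lesssim\delta^{-2}$ and $\|F_l^*u\|\lesssim\delta^{-1}$. Conditioning on $\hat d$ gives

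$$\operatorname{Var}\langle z,\xi_l\rangle\lesssim\frac{\|u\|^2\,\mathbb E\|\hat d\|^2+\|F_l^*u\|^2(1+\|e_l\|^2)}{n_0}\lesssim\Big(\frac1N+\frac M{N^2}\Big)(1+\|e_l\|^2).$$

By (S2), Lemma S3 applies with $\rho_0=\rho_1\lesssim\delta^2$ and $r\rho_1\lesssim J/N+JM/N^2\to0$. Since $\bar m\in\mathcal U$,

$$\langle\bar m,\hat w-w\rangle=\langle\delta\Lambda^{-1/2}\bar m,\ e_T\rangle ,$$

which has mean square $O(\delta^2)$. Also $\mathbb E\|\hat w\|^2\lesssim1+\mathbb E\|e_T\|^2\lesssim1$. Again (S5) is $O(\delta^2)$. ∎

### S.4 Proof of Theorem 2

We specify a law through $(q_a,w_a,f_a)$. The pair $(A,X)$ has density $q_aw_a$. Given $(A,X)$, the record is complete with probability $1/w_A(X)$, and otherwise only $X_1$ is missing. Given $X$, the potential outcomes are drawn from $f_0$ and $f_1$ independently of $(A,R)$. Assumption 1 then holds.

We first prove the bounds in $\mathcal P_j$. Section S.4.5 transfers them to $\mathcal P_j^\circ$.

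#### S.4.1 The chain

Fix an integer $L\ge0$. Choose a nonzero smooth function $\psi$, compactly supported in $(0,1)$, with $|\psi|\le1$, $\psi(1-z)=-\psi(z)$ and $\int z\psi(z)\,dz=0$. Write $\psi_I$ for $\psi$ composed with the increasing affine map from an interval $I$ onto $[0,1]$.

*Outcome layers.* Let $h\in(0,1]$ and let $M\ge1$ be an integer. Divide $[0,h]$ into $L+1$ layers of $M$ equal intervals. Attach a sign $\sigma_I$ to each interval, and put

$$v_l=\sum_{I\text{ in layer }l}\sigma_I\psi_I\quad(0\le l\le L),\qquad v_{-1}=0 .$$

Then $\int v_l=\int yv_l=0$. Also $\int v_l^2=h\nu_y$ for $0\le l\le L$, where $\nu_y=\int\psi^2/(L+1)$.

*Confounder layers.* Choose a smooth $\chi$, supported in $(-1,1)$, with $\sum_{z\in\mathbb Z}\chi(\cdot-z)^2=1$. Let $k_0=1$, and let $k_l=k$ for $l\ge1$. Divide $[l/(L+1),(l+1)/(L+1)]$ into $2^{p-1}k_l$ equal intervals $I(l,i,e)$, indexed by $1\le i\le k_l$ and $e\in\{0,1\}^{p-1}$. For $z=(z_2,\dots,z_p)\in\{0,\dots,k_l\}^{p-1}$, define

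$$b_{l,i,z}(x)=\psi_{I(l,i,z\bmod2)}(x_1)\prod_{r=2}^p\chi(k_lx_r-z_r),\qquad u_l=\sum_{i,z}\sigma_{l,i,z}b_{l,i,z}.$$

All signs in $u_0$ equal $+1$. The bumps have disjoint supports. With $J=k^p$, each layer $l\ge1$ has $O(J)$ bumps, each supported on a set of volume $O(1/J)$. For every $(x_2,\dots,x_p)$,

$$\int u_l\,dx_1=0,\qquad\int u_l^2\,dx_1=\nu_x:=2^{1-p}\nu_y. \tag{S9}$$

*The laws.* Let $\sigma_*$ be one further sign, let $\eta=1/(L+1)$, and let $c_0>0$ be a small constant. For small $\delta>0$, set $q_0=q_1=1/4$, $\phi_1=w_1=2$, and

$$f_0=1+\delta\sum_{l=0}^Lu_l(x)\{v_l(y)+v_{l-1}(y)\},\qquad f_1=1+c_0u_0(x)(2y-1),$$

$$\phi_0=1+\frac1h\Big\{\mathbb I_{[0,h]}+\sigma_*\eta\sum_{l=0}^L(-1)^l(l+1)v_l\Big\}\ \ge1 .$$

With $u_{L+1}=0$, we have $K_0v_l=\delta h\nu_y(u_l+u_{l+1})$. Therefore

$$w_0:=K_0\phi_0=2+\sigma_*\eta\nu_y\delta\sum_{l=0}^L(-1)^lu_l ,$$

and $(q_aw_a)_{a=0,1}$ has total mass one.

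For a small constant $c>0$, take $k=\lfloor c\delta^{-1/s}\rfloor$ and require $M/h\le c\delta^{-\beta}$. The two Hölder norms of $f_0-1$ are $O(\delta k^s)$ and $O\{\delta(M/h)^t\}$. Hence, for small $\delta$, Assumptions 1–4 hold with strict slack in all the bounds involving $B$. If $h=1$, then $\phi_0\le3$ and the law lies in $\mathcal P_2$.

Since $m_0=1/2$ and $m_1=1/2+c_0u_0/6$,

$$\tau=\sigma_*c_1\delta,\qquad c_1=c_0\eta\nu_x\nu_y/24. \tag{S10}$$

The law of the treated records does not involve the signs. Complete controls have density $f_0/4$. By (S9) and telescoping, incomplete controls have density

$$\frac14\int(w_0-1)f_0\,dx_1=\frac14\big\{1+\sigma_*(-1)^L\eta\nu_x\nu_y\delta^2v_L(y)\big\} \tag{S11}$$

in $(x_2,\dots,x_p,y)$. The ATE thus depends on the first confounder layer, while incomplete records involve only the last outcome layer.

#### S.4.2 Information percolation

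The next lemma is the binary symmetric case of Abbe and Boix-Adserà (2020). We include a proof that allows parallel edges.

**Lemma S4.** *Give the vertices of a finite multigraph independent uniform signs, except that $\sigma_o=1$. On each edge $e=\{i,i'\}$, observe $\sigma_i\sigma_{i'}$ multiplied by an independent sign of mean $\rho_e\in[0,1)$. For a vertex $*\ne o$,*

$$\mathbb E\big[\mathbb E(\sigma_*\mid\text{observations})^2\big]\le P(o\leftrightarrow*).$$

*Here edges are open independently with probabilities $\rho_e^2$, and $o\leftrightarrow*$ means that an open path joins the two vertices.*

*Proof.* Condition on all observations except that on $e$. Let $\mu$ be the conditional mean of $\sigma_i\sigma_{i'}$, and let $\zeta$ be its conditional covariance with $\sigma_*$. Regression on a binary variable is linear. Hence observing $e$ raises the expected squared posterior mean of $\sigma_*$ by $\rho_e^2\zeta^2/(1-\rho_e^2\mu^2)$.

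Suppose instead that $\sigma_i\sigma_{i'}$ is revealed with probability $\rho_e^2$ and erased otherwise. The increase is then $\rho_e^2\zeta^2/(1-\mu^2)$, with $0/0=0$, which is at least as large.

Make this replacement on each edge in turn. Afterwards the posterior mean vanishes unless $o\leftrightarrow*$, because one can flip all signs in the open cluster of $*$. ∎

Give all free signs in the chain independent uniform priors. Represent $u_0$ by a vertex $o$, represent $\sigma_*$ by a vertex $*$, and give every other bump its own vertex.

A control record has density $\{1+\sigma_i\sigma_{i'}\rho\}/4$. The record determines $\rho$, and it determines the pair $\{i,i'\}$ whenever $\rho\ne0$. Reflecting $y$ within its interval preserves the pair and negates $\rho$. So the record up to reflection has a law free of the signs. The remaining bit is an edge observation as in Lemma S4, with parameter $|\rho|$.

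Apply the lemma conditionally on the treated records and on the control records up to reflection, and then average. Let $\pi$ be the resulting probability that $o\leftrightarrow*$. The total variation distance between the sample laws given $\sigma_*=1$ and $\sigma_*=-1$ is

$$\mathbb E|\mathbb E(\sigma_*\mid\text{data})|\le\sqrt\pi .$$

By (S10), every estimator therefore satisfies

$$\max_{\text{signs}}P(|\hat\tau-\tau|>c_1\delta/2)\ge(1-\sqrt\pi)/2. \tag{S12}$$

#### S.4.3 Counting paths

One record creates an open edge on a specified pair with the following probabilities:

- $O(\delta^2h/M)$ for $o$ and an interval in outcome layer $0$;
- $O\{\delta^2h/(JM)\}$ for a bump in confounder layer $l\ge1$ and an interval in outcome layer $l-1$ or $l$;
- $O(\delta^4h/M)$ for $*$ and an interval in outcome layer $L$, by (S11).

No other edges occur. Some open edge must meet $*$, so

$$\pi\lesssim n\delta^4h. \tag{S13}$$

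A self-avoiding path from $o$ to $*$ alternates between $i+1$ outcome vertices and $i$ confounder vertices, for some $i\ge L$. There are at most $M(CJM)^i$ such paths. The edges of a path come from distinct, independent records. A union bound over paths and records gives

$$\pi\lesssim\frac{n^2\delta^6h^2}M\sum_{i\ge L}(C\Theta)^i,\qquad\Theta=\frac{n^2\delta^4h^2}{JM}. \tag{S14}$$

If $L=0$, only the term $i=0$ is present.

Let $\gamma=\gamma_j+\varepsilon/2$ and $\delta=n^{-\gamma}$. Then $\gamma$ exceeds at least one term in the minimum defining $\gamma_j$.

For $\mathcal P_2$, take $h=1$ and $M=\lfloor c\delta^{-\beta}\rfloor$.

- If $\gamma>1/4$, take $L=0$. Then (S13) gives $\pi\to0$.
- If $\gamma>2/(6+\beta)$, take $L=0$. Then (S14) gives $\pi\lesssim n^2\delta^{6+\beta}\to0$.
- If $\gamma>2/(4+\alpha+\beta)$, then $\Theta\asymp n^{-c'}$ with $c'=\gamma(4+\alpha+\beta)-2>0$. A fixed $L>2/c'$ in (S14) gives $\pi\to0$.

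For $\mathcal P_1$, take $M=1$ and $h=\delta^\beta/c$.

- If $\gamma>1/(4+\beta)$, take $L=0$. Then (S13) gives $\pi\to0$.
- If $\gamma>2/(4+\alpha+2\beta)$, then $\Theta\asymp n^2\delta^{4+\alpha+2\beta}$ is a negative power of $n$. A large fixed $L$ in (S14) gives $\pi\to0$.

Since $c_1\delta/2>n^{-\gamma_j-\varepsilon}$ eventually, (S12) proves the first assertion of the theorem in all these cases.

For the second assertion, take $L=0$, $h=M=1$, and $\delta$ a small multiple of $n^{-1/4}$. Then (S13) gives $\pi\le1/4$, and (S12) gives risk at least $c_1\delta/8$.

#### S.4.4 The remaining case $\gamma>1/\alpha$

We use moment matching (Lepski et al., 1999), which Zeng et al. (2024) apply to the ATE with discrete confounders. No data are missing, so $w_a=\phi_a=1$.

Partition $[0,1]^p$ into $J=\lfloor c\delta^{-1/s}\rfloor^p\asymp n^{\alpha\gamma}$ equal cubes. Let $b(x)=\prod_r\psi(x_r)$, and let $b_i$ be its rescaling to cube $i$. For signs $\sigma_i$ and numbers $\omega_i\in[-1,1]$, define on that cube

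$$q_0=\frac{1+\sigma_ib_i/2}2,\quad q_1=\frac{1+\omega_ib_i/2}2,\quad f_0=1,\quad f_1=1+\frac{\delta\sigma_ib_i\,(2y-1)}{1+\omega_ib_i/2}.$$

For small $c$, these laws lie in $\mathcal P_2$ with strict slack in the bounds involving $B$. Each cube has probability $1/J$, and the density of a record in cube $i$ is affine in $\omega_i$.

Take all $\sigma_i$ and $\omega_i$ independent, with uniform signs and a common law for the $\omega_i$. Under this prior, $\tau$ has standard deviation $O(\delta/\sqrt J)$ and mean

$$\frac\delta{24}\,\mathbb E\Psi(\omega_1),\qquad\Psi(\omega)=\int\frac{b^2}{1+\omega b/2}\,dx .$$

Every even Taylor coefficient of $\Psi$ is positive, so $\Psi$ is not a polynomial. By the Hahn–Banach and Riesz theorems, for each $L$ some signed measure on $[-1,1]$ annihilates the polynomials of degree at most $L$ but not $\Psi$. Its normalized positive and negative parts are two laws for $\omega_1$ with the same first $L$ moments and different means of $\Psi$.

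The two resulting mixture densities agree on samples having at most $L$ records in every cube. Their total variation distance is therefore at most $J(n/J)^{L+1}$. Since $\alpha\gamma>1$, this tends to zero for a large fixed $L$.

Under the two priors, $\tau$ concentrates within $o(\delta)$ of two values whose distance is of order $\delta$. Consider the test that selects the value nearer to $\hat\tau$. Its average error probability is at least $1/2-o(1)$. Because $n^{-\gamma_j-\varepsilon}=o(\delta)$, the first assertion follows in this case too.

#### S.4.5 Restoring completeness

Use Lebesgue inner products in this step. Each constructed $f_a$ is a finite sum of products of smooth functions, so $K_a$ has finite rank. The range of $K_a$ contains the constants. So does the range of $K_a^*$, because $f_a(\cdot\mid x)=1$ for $x_1$ near zero.

Choose orthonormal bases $(e_i)$ and $(e_i')$ of the orthogonal complements of these two ranges. They can be taken smooth, by projecting polynomials and orthonormalizing. Choose $d_i>0$ decreasing so fast that $\sum_id_ie_i(x)e_i'(y)$ converges absolutely in both Hölder norms. Define

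$$f_a^\zeta=f_a+\zeta\sum_id_ie_i(x)e_i'(y).$$

For small $\zeta>0$, this is a conditional density satisfying Assumption 4. Its operator $K_a^\zeta$ is the direct sum of a bijection between the two finite-dimensional ranges and a diagonal operator with positive entries. Thus $K_a^\zeta$ and its adjoint are injective. Weighting by $q_a$ preserves this property.

Keep $q_a$ and $\phi_a$, and set $w_a^\zeta=K_a^\zeta\phi_a$. In Section S.4.4, this leaves $w_a=1$. In the chain, it changes $w_a$ uniformly by $O(\zeta)$. It also preserves total mass there, because $q_a$ is constant and $\int e_i=0$. The perturbed laws therefore belong to $\mathcal P_j^\circ$.

For fixed $n$, letting $\zeta\to0$ makes the sample laws converge in total variation and the ATEs converge. For any estimator and any $x>0$, the supremum of $P(|\hat\tau-\tau|>x)$ over $\mathcal P_j^\circ$ is thus at least its value at each constructed law. All the lower bounds transfer. ∎

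### S.5 Proofs of the corollaries

*Corollary 1.* Sections S.1 and S.2 apply with $\mathcal V=\mathbb R^2$, $M=2$ and $\beta=0$, and there is no approximation error in $y$. The resulting exponent has reciprocal $\max\{4,\,2+\alpha/2,\,\alpha\}=\max\{4,\alpha\}$.

Section 5.1 gives the lower bound with exponent $1/4$. Section S.4.4 applies to $y\in\{0,1\}$, with $1/8$ in place of $1/24$ in the mean of $\tau$. It gives the lower bound with exponent $1/\alpha$. ∎

*Corollary 2.* By Theorem 1 and Markov's inequality, the interval $\hat\tau\pm C(\log^3n/n)^{\gamma_j}$ has the required coverage for large $C$. Conversely, apply Theorem 2 to the midpoint of any interval of length at most $2n^{-\gamma_j-\varepsilon}$. Its worst-case coverage on $\mathcal P_j^\circ$ is at most $1/2+o(1)$. ∎
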